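# Spectral Rates for Stochastic Three-Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Haskell and Tan solve stochastic three-composite convex problems at the rate $O(L/K^2+B/K+\sigma/\sqrt K)$, where $L$ is the smoothness constant and $B$ is the norm of the linear operator $A$. We show that the number of proximal steps is governed by two smaller spectral quantities. With $O(N)$ stochastic gradients and $O(K)$ proximal steps in expectation, our algorithm attains the gap $O(L/N^2+\sigma/\sqrt N+L_K/K^2+B_K/K)$. Here $L_K\le\min\{L,\operatorname{tr}H/K\}$ for a matrix bound $H$ on the curvature, and $B_K\le\min\{B,\|A\|_F/\sqrt K\}$. We also prove a lower bound for deterministic methods in high dimension. It matches our number of proximal steps up to a doubly logarithmic factor for every pair $(H,A)$, and up to constants for polynomially decaying spectra.

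## 1 INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^d}\ \big[P(x)\triangleq f(x)+g(x)+h(Ax)\big],\tag{1}$$

where $f,g,h$ are closed proper convex functions and $A\in\mathbb R^{m\times d}$ has norm $B>0$. The function $f$ is differentiable on $\mathbb R^d$, and a known matrix $H\succeq0$ of norm $L>0$ bounds its curvature:

$$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac12\langle x'-x,H(x'-x)\rangle .\tag{2}$$

Ordinary $L$-smoothness is the case $H=LI$. For logistic regression, one may take $H$ to be a quarter of the second-moment matrix of the features.

A stochastic first-order oracle (SFO) provides unbiased estimates of $\nabla f$, with variance at most $\sigma^2$, at any point of $\mathbb R^d$. A *proximal step* consists of one proximal evaluation of $g$, one of the conjugate $h^*$ (equivalently, of $h$), and $O(1)$ products with $A$ and $A^T$.

### 1.1 Saddle-Point Form

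Let $S(x,y)=f(x)+g(x)+\langle Ax,y\rangle-h^*(y)$. As in [1], the domains of $g$ and $h^*$ are bounded, and $D_g,D_{h^*}>0$ bound their diameters. For $z=(x,y)$ and $p=(p_x,p_y)$, put

$$\phi(z)=g(x)+h^*(y),\qquad Jz=(A^Ty,-Ax),\qquad Q(p,z)=\phi(p)-\phi(z)-\langle Jp,z\rangle .$$

The primal-dual gap is

$$G(p)=\sup_{z\in\operatorname{dom}\phi}\big[S(p_x,y)-S(x,p_y)\big]=\sup_{z\in\operatorname{dom}\phi}\big[f(p_x)-f(x)+Q(p,z)\big].$$

It bounds $P(p_x)-\min P$ from above. Since $h$ is finite and $P$ attains its minimum, a saddle point $z^*=(x^*,y^*)$ exists. Its optimality condition gives

$$Q(p,z^*)\ge-\langle\nabla f(x^*),p_x-x^*\rangle,\qquad\text{hence}\qquad \Delta(p_x)\le G(p),\tag{3}$$

where $\Delta(x)\triangleq f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle$.

### 1.2 Related Works

Zhao, Haskell and Tan [1, Theorem 1], extending Chen, Lan and Ouyang [2], obtain the expected gap

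$$O\Big(\frac{LD_g^2}{K^2}+\frac{BD_gD_{h^*}}{K}+\frac{\sigma D_g}{\sqrt N}\Big)\tag{4}$$

from $K$ proximal steps and $N=K$ SFO calls. Mini-batching extends this to $N\ge K$. Sliding methods [5–7] save gradient evaluations, but their proximal counts still depend on operator norms. Recent accelerated splitting methods [8, 9] depend on $A$ through its extreme singular values.

The closest spectral result is due to Karmarkar, O'Carroll and Sidford [10, Theorem 1.5]. For $p\ge1$, they solve deterministic composite games on Euclidean unit balls with $O((\|A\|_{S_p}/\epsilon)^{p/(p+1)})$ matrix-vector products, where $S_p$ denotes the Schatten norm. They move parts of $A$ into a composite term whose subproblems are not charged. Their bound therefore does not count proximal evaluations of $g$ and $h$.

Cutting-plane methods [11, 12] and their recent refinements [13, 14] exploit low dimension or favorable geometry. To our knowledge, no earlier method has a spectrum-dependent proximal count for (1) together with the accelerated, statistically optimal SFO count, even when $h=0$.

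### 1.3 Lower Bound and Optimality

The lower bounds that match (4) choose a worst-case matrix of a given norm [2, 3]. We ask what is possible for given $H$ and $A$.

Let $\log_+t=\max\{0,\log t\}$ and $\chi(t)=\log_+t\cdot\log(e+\log_+t)$. For a matrix $X\ne0$ with singular values $s_1(X)\ge s_2(X)\ge\cdots$, define positive numbers $e_K(X)$ and $\bar e_K(X)$ by

$$\sum_i\log_+\frac{s_i(X)}{e_K(X)}=K,\qquad\sum_i\chi\Big(\frac{s_i(X)}{\bar e_K(X)}\Big)=K.\tag{5}$$

The first equals $\max_r e^{-K/r}(s_1\cdots s_r)^{1/r}$, which describes the entropy numbers of $X$ up to constants [21]. Our lower bound uses $e_K$. Our upper bound uses

$$L_K\triangleq\bar e_K(H),\qquad B_K\triangleq\bar e_K(A).$$

Since $\chi$ vanishes on $[0,1]$ and $\chi(t)\le\min\{t,t^2\}$,

$$L_K\le\min\{L,\ \operatorname{tr}H/K\},\qquad B_K\le\min\{B,\ \|A\|_F/\sqrt K\}.\tag{6}$$

### 1.4 Main Contributions

First, we improve (4) to

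$$O\Big(\frac{LD_g^2}{N^2}+\frac{\sigma D_g}{\sqrt N}+\frac{L_KD_g^2}{K^2}+\frac{B_KD_gD_{h^*}}{K}\Big)$$

for arbitrary budgets $N$ and $K$, in expectation and with high probability (Theorem 1). By (6), the last two terms are at most $\operatorname{tr}(H)D_g^2/K^3$ and $\|A\|_FD_gD_{h^*}/K^{3/2}$.

Second, we show that these two terms are nearly optimal for each pair $(H,A)$, even if $f$, $h$ and $A$ are completely known (Theorem 2).

These are oracle complexity results. The algorithm computes means of explicit log-concave distributions, and we make no claim about its arithmetic cost.

**Notations.** $C$ denotes an absolute constant that may change between occurrences. For $X\succeq0$, the matrix $X\vee I$ is obtained by raising all eigenvalues below $1$ to $1$. The standard Gaussian measure is $\pi_0$, and $\operatorname{Lip}$ denotes the Lipschitz constant. Labels beginning with "S" refer to the supplemental material.

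## 2 ALGORITHMS

The method runs in stages. A stage receives a point $(x^0,y^0)\in\operatorname{dom}\phi$, an accuracy $\eta>0$, a horizon $T\ge1$, a factor $\kappa\ge12$ and a sample size $N_0>0$. It sets

$$\bar k=\Big\lceil\sqrt{8LD_g^2/\eta}\,\Big\rceil,\qquad b=\lceil N_0/\bar k\rceil,\qquad\gamma_k=\frac{2Tk}{\bar k(\bar k+1)},\qquad\Gamma_k=\sum_{i\le k}\gamma_i ,$$

so that $\Gamma_{\bar k}=T$.

**Normalization.** The stage first transforms the problem as follows.

1. Average $b\bar k$ stochastic gradients at $x^0$. Subtract the corresponding linear function from $f$ and add it to $g$.
2. Substitute $x\to x^0+D_gx/\sqrt T$ and $y\to y^0+D_{h^*}y/\sqrt T$. Absorb the affine terms arising from $\langle Ax,y\rangle$ into $g$ and $h^*$.
3. Divide $S$ by $\eta$.

A proximal step for the new problem costs one for the old. Within a stage we keep the same symbols for the normalized data:

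$$H\leftarrow\frac{D_g^2}{T\eta}H,\qquad A\leftarrow\frac{D_gD_{h^*}}{T\eta}A,\qquad\sigma\leftarrow\frac{D_g}{\sqrt T\eta}\sigma .\tag{7}$$

Now $\|x\|^2,\|y\|^2\le T$ on $\operatorname{dom}\phi$, we have $\bar k=\lceil\sqrt{8LT}\rceil$, and the gradient estimate at the origin is $v^1=0$.

**Cuts.** Put $M=(\kappa H/T)^{1/2}\vee I$. We work with points $\omega=(z,w)=(x,y,w)\in\mathbb R^{2d+m}$, where $Mw$ represents a candidate for $\nabla f(x^*)$. Let $\beta(\omega)=\langle Mw,x\rangle$.

The algorithm maintains a polyhedral model $\psi(\omega)$ and a slowly moving point $\mu$. For $c=(c_z,c_w)$, the operation $\mathrm{Cut}(c)$ uses one proximal step:

$$\begin{aligned}p&:=\operatorname{prox}_\phi\big(c_z-Jc_z-(Mc_w,0)\big),\qquad r:=c_z-p,\\ \ell(\omega)&:=\langle r-Jr-(Mc_w,0),\,z-p\rangle-\langle Mw,p_x\rangle,\\ \rho&:=\|r\|^2+\tfrac18\|c-\mu\|^2,\qquad\psi:=\max\{\psi,\ \ell-\rho\}.\end{aligned}\tag{8}$$

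A subscript $j$ refers to the $j$-th cut, and $n$ is the number of cuts.

---

**Algorithm 1** One Stage

**Initialize:** $\mu=0$, $\hat x^0=\bar x^0=0$, $\psi=-\infty$, and affine functions $U=V=0$. Call $\mathrm{Cut}(0)$. Set $\Gamma:=a_0\triangleq\min\{\gamma_1,(1+\|\nabla\ell_1\|)^{-1}\}$. Record the point $0$ with weight $a_0$ as part of iteration $1$.

**For** $k=1,\dots,\bar k$:

1. Set $\tilde x^k:=(\Gamma_{k-1}\bar x^{k-1}+\gamma_k\hat x^{k-1})/\Gamma_k$. If $k\ge2$, let $v^k$ be the mean of $b$ stochastic gradients at $\tilde x^k$.
2. **While** $\Gamma<\Gamma_k$, let $\pi\propto e^{-U-V-\Gamma\psi}\pi_0$ and $c:=\mathbb E_\pi\omega$. If
$$\mathbb E_\pi\psi+1/\Gamma\le-\beta(c)-\tfrac18\|c-\mu\|^2,\tag{9}$$
call $\mathrm{Cut}(c)$. Otherwise *advance*: set
$$\begin{aligned}U'(\omega)&:=\langle v^k+(c_x-\hat x^{k-1})/\gamma_k,\ x-c_x\rangle+\langle Mw,c_x\rangle,\\ V'(\omega)&:=\langle c-\mu,\ \omega-c\rangle,\\ a&:=\min\{1,\ \Gamma,\ \Gamma_k-\Gamma,\ \operatorname{Lip}(U'+V'+\psi)^{-2}\},\\ (U,V,\Gamma,\mu)&:=\big(U+aU',\ V+aV',\ \Gamma+a,\ \mu+a(c-\mu)\big),\end{aligned}$$
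and record $c_x$ with weight $a$.
3. Let $x^k$ be the weighted mean of the points recorded in iteration $k$. Let $\hat x^k$ be its projection onto $\{\|x\|^2\le T\}$. Set $\bar x^k:=(\Gamma_{k-1}\bar x^{k-1}+\gamma_kx^k)/\Gamma_k$.

**Output:** $\bar p=\sum_j\lambda_jp_j$, in the original variables, where $\lambda$ maximizes over the simplex the concave quadratic
$$\min_\omega\Big\{U(\omega)+T\sum_j\lambda_j\ell_j(\omega)+\|\omega\|^2\Big\}.$$

---

**Algorithm 2** Spectral Stochastic Primal-Dual Algorithm

**Input:** budgets $N,K\in\mathbb N$, an accuracy $\epsilon>0$ and a point of $\operatorname{dom}\phi$. All data are in the original units.

Let $\theta_j=2^{(3/2)^j}$, and let $j_0\ge0$ be the least integer with $\theta_{j_0+1}\epsilon\ge LD_g^2$.

**For** $j=j_0,\dots,0$, run Algorithm 1 from the current point with $\eta_j=\theta_j\epsilon$, $\kappa_j=24\theta_j^{1/2}$, $N_0=N/\theta_j$ and
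$$T_j=1+5K\theta_j^{-1/8}+\sum_i\log_+\frac{s_i(H)}{\theta_j^{1/4}L_K}+\sum_i\log_+\frac{s_i(A)}{\theta_j^{1/4}B_K}.\tag{10}$$

**Output:** the result $\bar z$ of stage $0$.

---

*Remark 1 (Origins of the ingredients).* The outer loop follows accelerated stochastic approximation and gradient sliding [4, 5]. The cuts resemble the separators of Solodov and Tseng [15] and of projective splitting [16]. Cutting through a mean is the center-of-gravity method (see [11]), and the final reweighting is an accuracy certificate [12]. Gaussian exponential weights and log-determinant bounds come from online learning [17, 18]. The slow point resembles that of Lookahead [19].

*Remark 2 (Innovations and Technical Difficulties).* Certificate weights are chosen after the run. Applying them to gradients would destroy both the cancellation of noise and the accelerated recursion. We therefore reweight only proximal outputs, and use the multiplier $w$ to tie their average to the fixed-weight average $\bar x^{\bar k}$.

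A second difficulty is that $\bar k$ may greatly exceed the proximal budget. Most iterations must reuse old cuts while the center keeps moving. The term $V$ keeps the center near a short path on average, and Lemma S-1 charges this movement only through the length of that path.

### 2.1 Extension to Multiple Nonsmooth Terms

For $f+g+\sum_ih_i\circ A_i$, stack the $A_i$ into one operator, as in [1, Section 2.1]. Theorem 1 then applies with $B_K\le(\sum_i\|A_i\|_F^2/K)^{1/2}$.

## 3 CONVERGENCE ANALYSIS

**Preliminaries.** Let $\varepsilon^i$ be the error of the $i$-th SFO call, and let $\mathcal F_i$ be the history before that call.

**Assumption 1.** *Almost surely:*

- *(A1)* $\mathbb E[\varepsilon^i\mid\mathcal F_i]=0$;
- *(A2)* $\mathbb E[\|\varepsilon^i\|^2\mid\mathcal F_i]\le\sigma^2$;
- *(A3)* $\mathbb E[\exp(\|\varepsilon^i\|^2/\sigma^2)\mid\mathcal F_i]\le e^2$.

Condition (A3) is used only for high-probability bounds. It is the case $\varsigma=1$ of the corresponding condition in [1].

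**Main Results.** We first analyze one stage. All proofs are in Sections S-1 to S-4.

**Proposition 1.** *Suppose that the normalized data satisfy*
$$\Lambda\triangleq\sum_i\log_+s_i(A)+\log\det M\le T.$$
*Then Algorithm 1 terminates after at most $2(N_0+\bar k)$ SFO calls. In the original units,*

$$\frac{G(\bar p)}{\eta}+\frac n{2T}\le\frac{12\,\Delta(x^0)}{\kappa\eta}+C(1+Y)\tag{11}$$

*for a random variable $Y\ge0$ that vanishes when $\sigma=0$. Put $\vartheta^2=\sigma^2D_g^2/(\eta^2N_0)$. Under (A1) and (A2), $\mathbb EY\le13\vartheta^2$. Under (A1) and (A3), $\mathbb E\exp(Y/(208\vartheta^2))\le3$.*

**Theorem 1.** *Run Algorithm 2 with any*

$$\epsilon\ \ge\ \frac{LD_g^2}{N^2}+\frac{\sigma D_g}{\sqrt N}+\frac{L_KD_g^2}{K^2}+\frac{B_KD_gD_{h^*}}{K}.\tag{12}$$

*It makes at most $CN$ SFO calls. Let $n_{\rm prox}$ be its number of proximal steps. Under (A1) and (A2),*

$$\mathbb E\,G(\bar z)\le C\epsilon,\qquad\mathbb E\,n_{\rm prox}\le CK.$$

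*Under (A1) and (A3), let $\delta\in(0,1)$ and suppose also that $\epsilon\ge\sigma D_g\sqrt{\log(3/\delta)/N}$. Then, with probability at least $1-\delta$, both $G(\bar z)\le C\epsilon$ and $n_{\rm prox}\le CK$. If $\sigma=0$, both bounds hold deterministically.*

*Remark 3.* If $s_i(X)\le s_1i^{-\alpha}$, then for every $r>0$,
$$\sum_i\chi\big(s_i/(s_1r^{-\alpha})\big)\le r\int_0^1\chi(t^{-\alpha})\,dt .$$
Hence $\bar e_K(X)=O_\alpha(s_1K^{-\alpha})$. Decay exponents $\alpha$ for $H$ and $\alpha'$ for $A$ thus turn the terms $K^{-2}$ and $K^{-1}$ of (4) into $K^{-2-\alpha}$ and $K^{-1-\alpha'}$. If $X$ has rank $r$, then $\bar e_K(X)\le s_1\exp\big(-K/(r\log(e+K/r))\big)$.

*Remark 4.* Known upper bounds may replace $s_i(A)$ in (5) and (10), with the same proof. Taking all of them equal to $B$, with $H=LI$ and $N=K$, recovers the rates of [1] up to constants. Unlike in [1], the budgets and the confidence level are inputs, the proximal count is random, and SFO queries may lie outside $\operatorname{dom}g$.

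**Theorem 2.** *Fix nonzero $H\succeq0$ and $A$, and let $d\ge3K+2$. Consider a deterministic method that knows $f$, $h$, $A$ and a point of $\operatorname{dom}g$. Suppose it makes at most $K$ proximal evaluations of $g$, with arbitrary stepsizes. Then, on some instance satisfying (2) and the diameter bounds, its output $\hat x$ obeys*

$$P(\hat x)-\min P\ \ge\ \max\Big\{\frac{e_{5K}(H)D_g^2}{1800K^2},\ \frac{e_{3K}(A)D_gD_{h^*}}{60K}\Big\}.$$

*Remark 5.* Let $K^*$ be the least $K$ with $e_K(H)D_g^2/K^2+e_K(A)D_gD_{h^*}/K\le\epsilon$. In the dimension range of Theorem 2, accuracy $\epsilon$ requires at least $K^*/120$ proximal steps. Conversely, suppose that
$$K\ge K^*\log\Big(e+\log_+\frac{LD_g^2+BD_gD_{h^*}}\epsilon\Big).$$
Then (5) gives $L_K\le\epsilon (K^*)^2/D_g^2$ and $B_K\le\epsilon K^*/(D_gD_{h^*})$. So the proximal count of Theorem 1 is optimal up to this doubly logarithmic factor.

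Since $e_{5K}(X)\ge e^{-5}s_K(X)$, the polynomial rates of Remark 3 are optimal up to constants when $s_K\asymp s_1K^{-\alpha}$. The two terms in $N$ are the classical optimal ones for $H=LI$ [4, 11]. We do not claim that $L/N^2$ is optimal for other $H$.

## References

[1] R. Zhao, W. B. Haskell, and V. Y. F. Tan, "An optimal algorithm for stochastic three-composite optimization," *AISTATS*, 2019.

[2] Y. Chen, G. Lan, and Y. Ouyang, "Optimal primal-dual methods for a class of saddle point problems," *SIAM J. Optim.*, 2014.

[3] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Math. Program.*, 2021.

[4] G. Lan, "An optimal method for stochastic composite optimization," *Math. Program.*, 2012.

[5] G. Lan, "Gradient sliding for composite optimization," *Math. Program.*, 2016.

[6] G. Lan, Y. Ouyang, and Y. Zhou, "Graph topology invariant gradient and sampling complexity for decentralized and stochastic optimization," *SIAM J. Optim.*, 2023.

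[7] N. T. Nguyen and A. Gasnikov, "Sliding methods for Hölder-smooth convex–concave minimax optimization with bilinear coupling," arXiv:2608.03846.

[8] A. Sadiev, L. Condat, and P. Richtárik, "A unified primal-dual recipe for accelerating three-operator splitting methods," arXiv:2605.26985.

[9] M. Li and P. Grigas, "Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling," arXiv:2602.23727.

[10] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving zero-sum games with fewer matrix-vector products," arXiv:2509.04426.

[11] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[12] A. Nemirovski, S. Onn, and U. Rothblum, "Accuracy certificates for computational problems with convex structure," *Math. Oper. Res.*, 2010.

[13] T. Loginov et al., "The complexity of convex optimization with mismatched geometry," arXiv:2609.32910.

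[14] E. Gladin, "Dimension-adaptive accuracy certificates for convex optimization," arXiv:2610.11448.

[15] M. Solodov and P. Tseng, "Modified projection-type methods for monotone variational inequalities," *SIAM J. Control Optim.*, 1996.

[16] J. Eckstein and B. Svaiter, "A family of projective splitting methods for the sum of two maximal monotone operators," *Math. Program.*, 2008.

[17] D. van der Hoeven, T. van Erven, and W. Kotłowski, "The many faces of exponential weights in online learning," *COLT*, 2018.

[18] N. Cesa-Bianchi, A. Conconi, and C. Gentile, "A second-order perceptron algorithm," *SIAM J. Comput.*, 2005.

[19] M. Zhang, J. Lucas, G. Hinton, and J. Ba, "Lookahead optimizer: k steps forward, 1 step back," *NeurIPS*, 2019.

[20] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NIPS*, 2016.

[21] Y. Gordon, H. König, and C. Schütt, "Geometric and probabilistic estimates for entropy and approximation numbers of operators," *J. Approx. Theory*, 1987.

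[22] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, 2007.

[23] S. Bobkov and M. Ledoux, "From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities," *Geom. Funct. Anal.*, 2000.

[24] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, 1967.

[25] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, 1955.

[26] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

[27] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

# SUPPLEMENTAL MATERIAL

We use the following published facts.

- **(F1)** [22] A real random variable with a log-concave density lies on each side of its mean with probability at least $1/e$.
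- **(F2)** [23] If $\pi\propto e^{-F}\pi_0$ with $F$ convex, then $\mathbb E_\pi e^{X-\mathbb E_\pi X}\le e^{\operatorname{Lip}(X)^2/2}$ for every Lipschitz function $X$.
- **(F3)** [24] For a centered Gaussian vector, $\Pr(|X_i|\le t_i\ \forall i)\ge\Pr(|X_1|\le t_1)\Pr(|X_i|\le t_i\ \forall i\ge2)$.
- **(F4)** [25] Translating a symmetric closed convex set cannot increase its measure under a centered Gaussian law.
- **(F5)** [26, Theorem 3.1] Let $d_i$ be Euclidean martingale differences and $\lambda>0$. If $\mathbb E[e^{\lambda\|d_i\|}-\lambda\|d_i\|\mid\mathcal F_i]\le q_i$ for constants $q_i$, then $\Pr(\|\sum_id_i\|\ge t)\le2e^{-\lambda t}\prod_iq_i$.

Sections S-1 and S-2 use normalized data.

## S-1 Counting the Cuts

The optimality condition of the proximal step in (8) reads $r-Jr-(Mc_w,0)\in\partial\phi(p)+Jp$. Since $J$ is skew-symmetric, every cut satisfies

$$\ell(\omega)\le-Q(p,z)-\langle Mw,p_x\rangle,\tag{13}$$

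$$\ell(c)=\|r\|^2-\beta(c),\qquad\nabla\ell=(r-Jr,\ Mr_x)-Rc,\tag{14}$$

where $R\omega\triangleq(Mw,0,Mx)$.

**Lemma S-1.** *At every moment after initialization, and for every $\omega$,*

$$\tfrac25n\le U(\omega)+\Gamma\max_j\ell_j(\omega)+\|\omega\|^2+25\Gamma+2\Lambda+2\log(\Gamma/a_0)+1.$$

*Proof.* Define
$$\Phi=-\log\int e^{-U-V-\Gamma\psi}\,d\pi_0,\qquad\mathcal E=\sum a\|c-\mu\|^2,$$
where the sum runs over the advances so far. We bound $\Phi$ from both sides.

*Step 1: lower bound.* Initially $\psi$ is linear by (14). Hence $\Phi=-a_0^2\|\nabla\ell_1\|^2/2\ge-1/2$.

Consider a later cut. Draw $\omega\sim\pi$ and let $t=\psi(\omega)+\xi$, where $\xi$ is an independent exponential variable of mean $1/\Gamma$. The pair $(\omega,t)$ has a log-concave density. The cut multiplies $e^{-\Phi}$ by
$$\mathbb E_\pi e^{-\Gamma(\ell-\rho-\psi)_+}=\Pr\big(t\ge\ell(\omega)-\rho\big).$$
By (9) and (14), the variable $t-\ell(\omega)+\rho$ has nonpositive mean. By (F1), the factor is at most $1-1/e$, so $\Phi$ increases by at least $0.45$.

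At an advance, (9) fails. Therefore
$$\mathbb E_\pi(U'+V'+\psi)=\beta(c)+\mathbb E_\pi\psi\ge-1/\Gamma-\tfrac18\|c-\mu\|^2.$$
By (F2) and the choice of $a$, the potential decreases by at most $a(1/\Gamma+\frac18\|c-\mu\|^2+\frac12)$. Also, $a\le\Gamma$ implies $a/\Gamma\le2\log(1+a/\Gamma)$. Summing gives

$$\Phi\ge0.45n-1-\tfrac12\Gamma-\tfrac18\mathcal E-2\log(\Gamma/a_0).\tag{15}$$

*Step 2: damping.* Let $\mu^+=\mu+a(c-\mu)$. Then
$$aV'(\omega)=\tfrac12\|\omega-\mu\|^2-\tfrac12\|\omega-\mu^+\|^2-(a-a^2/2)\|c-\mu\|^2 .$$
Since $a\le1$, telescoping gives

$$V(\omega)\le\tfrac12\|\omega\|^2-\tfrac12\mathcal E.\tag{16}$$

*Step 3: upper bound.* Define
$$\mathcal S=\{\zeta:\ |\langle\nabla\ell_j,\zeta\rangle|\le\rho_j+20\ \text{ for all }j\}.$$
For $\zeta\in\mathcal S$ we have $\psi(\omega+\zeta)\le\max_j\ell_j(\omega)+20$. Shift the integral defining $\Phi$ by $\omega$ and restrict it to $\mathcal S$. Symmetry gives $\int_{\mathcal S}e^{\langle v,\zeta\rangle}d\pi_0\ge\pi_0(\mathcal S)$ for every $v$. Thus

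$$\Phi\le\tfrac12\|\omega\|^2+U(\omega)+V(\omega)+\Gamma\max_j\ell_j(\omega)+20\Gamma-\log\pi_0(\mathcal S).\tag{17}$$

*Step 4: large singular values.* Put
$$W_1=\operatorname{diag}\big((J^TJ)^{1/2}\vee I,\ I\big),\qquad W_2=\operatorname{diag}(M,I,M),\qquad W=(W_1^2+W_2^2-I)^{1/2}.$$
Then $W^2\succeq W_i^2\succeq I$, so $\|W^{-1}v\|\le\|W_i^{-1}v\|\le\|v\|$ for $i=1,2$. Consequently,

$$\|W^{-1}R\|\le1,\qquad\|W^{-1}(r-Jr,Mr_x)\|\le3\|r\|.\tag{18}$$

The nonzero singular values of $J$ are those of $A$, each repeated twice. Moreover, $\det(I+X+X')\le\det(I+X)\det(I+X')$ for $X,X'\succeq0$. Hence $\log\det W\le2\Lambda$. A change of variables, using $W\succeq I$, gives
$$\pi_0(\mathcal S)\ge e^{-2\Lambda}\pi_0(W\mathcal S).$$

*Step 5: the path of $\mu$.* The polygonal path traced by $\mu$ has length $\sum a\|c-\mu\|\le\sqrt{\Gamma\mathcal E}$. Let $\nu_0=0,\nu_1,\dots,\nu_q$ be its points at integer arc lengths, so that $q\le\sqrt{\Gamma\mathcal E}$.

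For $\zeta\sim\pi_0$, put $X_i=\langle W^{-1}R\nu_i,\zeta\rangle$. Let $\mathcal P$ be the event that $|X_i|\le1/2$ for all $i$, and let $Z_i$ be the integer nearest to $X_i$. The increments of $X$ have variance at most $1$ by (18), so $\mathbb E|Z_i-Z_{i-1}|\le2$. By (F4), each value of $(Z_1,\dots,Z_q)$ has probability at most $\Pr(\mathcal P)$. Jensen's inequality now gives
$$4^{-q}\le\mathbb E\,2^{-\sum_i|Z_i-Z_{i-1}|}\le\Pr(\mathcal P)\Big(\sum_{l\in\mathbb Z}2^{-|l|}\Big)^q=3^q\Pr(\mathcal P).$$
Thus $\Pr(\mathcal P)\ge12^{-q}$.

For cut $j$, choose $\nu_{i(j)}$ within distance $1$ of $\mu_j$. By (14) and (18),
$$W^{-1}\nabla\ell_j=b_j-W^{-1}R\nu_{i(j)},\qquad\|b_j\|\le3\|r_j\|+\|c_j-\mu_j\|+1.$$
Young's inequality gives $2\|b_j\|\le\rho_j+19$. So $W\mathcal S$ contains the intersection of $\mathcal P$ with the $n$ slabs $|\langle b_j,\zeta\rangle|\le2\|b_j\|$. Each slab has probability at least $0.954>e^{-0.05}$. Applying (F3) $n$ times,

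$$-\log\pi_0(\mathcal S)\le2\Lambda+0.05n+2.5\sqrt{\Gamma\mathcal E}\le2\Lambda+0.05n+\tfrac38\mathcal E+4.5\Gamma.\tag{19}$$

Combine (15), (16), (17) and (19). The terms in $\mathcal E$ cancel, and the lemma follows. ∎

## S-2 Proof of Proposition 1

**Termination.** Fix an iteration $k$, and let $\omega^*=(z^*,M^{-1}\nabla f(x^*))$. By (3) and (13), every cut satisfies $\ell_j(\omega^*)\le-\langle\nabla f(x^*),x^*\rangle$. The value $U'(\omega^*)$ is a fixed, strictly concave quadratic in $c_x$, so $U(\omega^*)$ is bounded above throughout the iteration. Lemma S-1 then shows that the iteration makes finitely many cuts.

After its last cut, $\psi$ is fixed. Gaussian integration by parts gives $c=-\nabla U-\nabla V-\Gamma\,\mathbb E_\pi\nabla\psi$. Let $\varrho=1+\|\nabla U\|+\|\nabla V\|+\|\mu\|$. For a finite $C'$ that is fixed during the remaining advances, $\operatorname{Lip}(U'+V'+\psi)\le C'\varrho$, and an advance multiplies $\varrho$ by at most $1+C'a$. The total weight is at most $T$, so $\varrho$ stays bounded. Hence all remaining weights except the last are bounded away from zero, and the iteration ends.

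The stage uses at most $2b\bar k\le2(N_0+\bar k)$ SFO calls.

**The smooth part.** Let $\bar\varepsilon^k=v^k-\nabla f(\tilde x^k)$, and fix $z\in\operatorname{dom}\phi$. We have $\bar x^k-\tilde x^k=(\gamma_k/\Gamma_k)(x^k-\hat x^{k-1})$ and $L\gamma_k^2/\Gamma_k\le4LT/\bar k^2\le1/2$. Smoothness, convexity and Young's inequality give

$$\begin{aligned}&\Gamma_kf(\bar x^k)-\Gamma_{k-1}f(\bar x^{k-1})-\gamma_kf(x)\\&\quad\le\gamma_k\langle\nabla f(\tilde x^k),x^k-x\rangle+\tfrac14\|x^k-\hat x^{k-1}\|^2\\&\quad\le\gamma_k\langle v^k,x^k-x\rangle+\tfrac12\|x^k-\hat x^{k-1}\|^2+\gamma_k\langle\bar\varepsilon^k,x-\hat x^{k-1}\rangle+\gamma_k^2\|\bar\varepsilon^k\|^2 .\end{aligned}\tag{20}$$

The weights recorded in iteration $k$ sum to $\gamma_k$. The initial record agrees with the formula for $U'$, because $v^1=c_x=\hat x^0=0$. By Jensen's inequality and $\|\hat x^k-x\|\le\|x^k-x\|$,

$$\begin{aligned}&\sum a\,\langle v^k+(c_x-\hat x^{k-1})/\gamma_k,\ c_x-x\rangle\\&\quad\ge\gamma_k\langle v^k,x^k-x\rangle+\langle x^k-\hat x^{k-1},x^k-x\rangle\\&\quad\ge\gamma_k\langle v^k,x^k-x\rangle+\tfrac12\big(\|x^k-\hat x^{k-1}\|^2+\|\hat x^k-x\|^2-\|\hat x^{k-1}-x\|^2\big),\end{aligned}\tag{21}$$

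where the sum is over iteration $k$. Define

$$Y=\frac1T\Big\|\sum_k\gamma_k\bar\varepsilon^k\Big\|^2+\frac1{T^2}\Big(\sum_k\gamma_k\langle\bar\varepsilon^k,\hat x^{k-1}\rangle\Big)^2+\frac1T\sum_k\gamma_k^2\|\bar\varepsilon^k\|^2+\frac1T\|\bar\varepsilon^1\|^2.$$

Since $\|x\|^2\le T$, the noise terms in (20) sum to at most $T(\frac12+Y)$. Sum (20) and (21) over $k$, and write $\bar x=\bar x^{\bar k}$. This gives

$$U(\omega)\le T\big[f(x)-f(\bar x)+\langle Mw,\bar x\rangle\big]+T(1+Y).\tag{22}$$

**The certificate.** We have $\|A\|,\|M\|\le e^\Lambda$, $L\le T\|M\|^2/12$ and $\|r_1\|^2\le2T$. Thus $\bar k\le2Te^\Lambda$ and $\|\nabla\ell_1\|\le3e^\Lambda\sqrt{2T}$. Since $T/\gamma_1\le\bar k^2$ and $\Lambda\le T$, it follows that $\log(T/a_0)\le CT$.

Apply Lemma S-1 with $\Gamma=T$, and then the minimax theorem over the simplex. The output weights satisfy
$$\tfrac25n\le U(\omega)+T\sum_j\lambda_j\ell_j(\omega)+\|\omega\|^2+CT\qquad\text{for all }\omega.$$

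Take $Mw=\nabla f(\bar p_x)$. Use (13), (22), the convexity of $Q(\cdot,z)$, and the inequality $f(\bar x)\ge f(\bar p_x)+\langle Mw,\bar x-\bar p_x\rangle$. Taking the supremum over $z\in\operatorname{dom}\phi$ yields

$$T\,G(\bar p)+\tfrac25n\le\|M^{-1}\nabla f(\bar p_x)\|^2+CT(1+Y).\tag{23}$$

Since $H\preceq TM^2/\kappa$, co-coercivity [27, Theorem 2.1.5] in the variable $Mx$ gives
$$\|M^{-1}(\nabla f(x)-\nabla f(x^*))\|^2\le(2T/\kappa)\,\Delta(x).$$
Moreover, $\nabla f(0)=-\bar\varepsilon^1$ and $M\succeq I$. Together with (3), these imply
$$\|M^{-1}\nabla f(\bar p_x)\|^2\le\frac{6T}\kappa\big(G(\bar p)+\Delta(0)\big)+3TY.$$
Insert this into (23) and absorb the term in $G(\bar p)$, using $\kappa\ge12$. Returning to the original units gives (11).

**The noise.** The variable $Y$ is a sum of terms of the form $\|X\|^2$ with $X=\sum_i\Theta_i\varepsilon^i$. Here the $\Theta_i$ are predictable linear maps with deterministic bounds $\|\Theta_i\|\le t_i$. Assign to such a term the number $v=\sigma^2\sum_it_i^2$.

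In normalized units, $\sigma^2=\vartheta^2N_0/T$. Also $\sum_k\gamma_k^2\le4T^2/\bar k$, $\|\hat x^k\|^2\le T$ and $b\bar k\ge N_0$. The four groups in $Y$ therefore have total $v$ at most $4\vartheta^2$, $4\vartheta^2$, $4\vartheta^2$ and $\vartheta^2$, respectively. Under (A1) and (A2), $\mathbb E\|X\|^2\le v$, so $\mathbb EY\le13\vartheta^2$.

Now assume (A3), and let $Z=\|\varepsilon^i\|/\sigma$. For every $s\ge0$,
$$\mathbb E[e^{sZ}-sZ\mid\mathcal F_i]\le e^{2s^2}.$$
For $s\le1$, this follows from $e^t-t\le e^{t^2}$ and Jensen's inequality. For $s>1$, it follows from $sZ\le(s^2+Z^2)/2$. By (F5), $\Pr(\|X\|\ge t)\le2e^{-t^2/(8v)}$, and hence $\mathbb Ee^{\|X\|^2/(16v)}\le3$. Jensen's inequality, with weights proportional to $v$, gives $\mathbb Ee^{Y/(208\vartheta^2)}\le3$. ∎

## S-3 Proof of Theorem 1

**The hypothesis of Proposition 1.** By (12) and $T_j\ge5K\theta_j^{-1/8}$,
$$\frac{\kappa_jD_g^2}{T_j^2\eta_j}\le\frac1{\theta_j^{1/4}L_K},\qquad\frac{D_gD_{h^*}}{T_j\eta_j}\le\frac1{\theta_j^{1/4}B_K}.$$
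By (7), the value of $\Lambda$ in stage $j$ is therefore at most the total of the two sums in (10). In particular, $\Lambda\le T_j$.

**The budgets.** Definition (5) implies $L/L_K\le e^K$. If $j_0\ge1$, then
$$2^{j_0}\le\theta_{j_0}<LD_g^2/\epsilon\le\min\{N^2,K^2e^K\}.$$
Hence $j_0+1\le C\min\{N,K\}$. Stage $j$ has $\bar k\le1+3N\theta_j^{-1/2}$, so the total number of SFO calls is at most $CN$.

For $t\ge1$, at most $C\log(e+\log t)$ indices $j$ satisfy $\theta_j^{1/4}<t$. Therefore $\sum_j\log_+(t\theta_j^{-1/4})\le C\chi(t)$. By (5) and (10), $\sum_jT_j\le CK$.

**The recursion.** Let $\bar p^j$, $n_j$ and $Y_j$ belong to stage $j$. Put
$$\xi_j=\frac{G(\bar p^j)}{\eta_j}+\frac{n_j}{2T_j},\qquad\xi_{j_0+1}=1.$$
We have $\kappa_j\eta_j=24\theta_{j+1}\epsilon$. The initial point satisfies $\Delta\le LD_g^2/2\le\theta_{j_0+1}\epsilon$, and (3) controls $\Delta$ at later starting points. Thus (11) gives
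$$\xi_j\le\tfrac12\xi_{j+1}+C(1+Y_j).$$
Unrolling this recursion,
$$\frac{G(\bar z)}\epsilon+\frac{n_{\rm prox}}K\le2\xi_0+\frac2K\sum_jT_j\xi_j\le C(1+\bar Y),$$
where $\bar Y$ is a convex combination of the $Y_j$ with deterministic coefficients.

Every stage has $\vartheta^2\le\bar\vartheta^2\triangleq\sigma^2D_g^2/(\epsilon^2N)\le1$. Under (A1) and (A2), $\mathbb E\bar Y\le13$, which proves the first claim. Under (A1) and (A3), Jensen's and Markov's inequalities give $\bar Y\le208\bar\vartheta^2\log(3/\delta)\le208$ with probability at least $1-\delta$. If $\sigma=0$, then $\bar Y=0$. ∎

## S-4 Proof of Theorem 2

We combine a coordinate-wise adversary in the style of Nemirovski and Yudin [11] with hidden orthogonal directions, as used by Woodworth and Srebro [20]. Auxiliary notation is local to this section. In a fixed orthonormal basis, write $x=(x',x'')\in\mathbb R^r\times\mathbb R^{d-r}$.

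**Lemma S-2.** *Let $r\le K$, $d\ge3K+2$ and $\rho,\tau>0$. Let $\kappa_1,\dots,\kappa_r\ge1$ satisfy $\sum_i(1+\lfloor\log_9\kappa_i\rfloor)\ge K$. For every deterministic method with $K$ proximal evaluations, there is a polyhedral convex $g$ such that:*

1. *$\operatorname{dom}g$ contains $0$ and has diameter at most $10\rho\sqrt K$;*
2. *$g(x)\le-\rho\tau$ for some $x$ with $x'=0$;*
3. *the output satisfies $g(\hat x)+3\tau\sum_i\kappa_i|\hat x'_i|\ge0$.*

*Proof.* By the scaling $g\mapsto\rho\tau g(\cdot/\rho)$, we may assume $\rho=\tau=1$.

*Step 1: an affine adversary.* Given points $u^1,\dots,u^K\in\mathbb R^r$ one at a time, we produce affine functions $\varphi_k(u)=\langle a_k,u\rangle-c_k$ with $\|a_k\|\le1$.

Each coordinate $i$ has a depth $l_i$ and a center $o_i$, both initially zero. Call it active if $9^{l_i}\le\kappa_i$, and define
$$V_i(u)=3^{-l_i}|u_i-o_i|+9^{-l_i}\kappa_i .$$
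Given $u^k$, choose an active $i$ maximizing $V_i(u^k)$. The hypothesis ensures that an active coordinate exists. Let $\varsigma\in\{\pm1\}$ be the sign of $u^k_i-o_i$, and set
$$\varphi_k(u)=3^{-l_i}\varsigma(u_i-o_i)+9^{-l_i}\kappa_i .$$
Then replace $o_i$ by $o_i-2\varsigma3^{-l_i}\kappa_i$, and increase $l_i$ by one.

This update decreases $V_i$ pointwise, because $2/3+1/9<1$. Hence

$$\varphi_k(u^k)\ge1,\qquad\varphi_j(u^k)\le\varphi_k(u^k)\quad\text{for }j>k.\tag{24}$$

Let $u^*$ be the final vector of centers. After a move at depth $l$, the remaining moves of that center total at most $3^{-l}\kappa_i$. Therefore $\varphi_k(u^*)\le0$ for all $k\le K$, and $|u_i^*|\le3\kappa_i$.

Finally, set $\varphi_0\equiv0$ and $\varphi_{K+1}\equiv1$. Then (24) also holds for $j=K+1$.

*Step 2: the function.* For orthonormal vectors $b_1,\dots,b_{K+1}\in\mathbb R^{d-r}$ chosen below, define
$$\alpha_0=0,\qquad\alpha_j=\big(a_j,\ 8(b_1+\dots+b_{j-1})+4b_j\big).$$
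Write $\alpha(\lambda)=\sum_j\lambda_j\alpha_j$. Let $g_k(x)$ be the minimum of $\sum_j\lambda_jc_j$ over probability vectors $\lambda$ on $\{0,\dots,k\}$ with $\alpha(\lambda)=x$, or $+\infty$ if there is none. Put $g=g_{K+1}$.

The squared diameter of $\operatorname{dom}g$ is at most $64K+20\le100K$. Also $g(\alpha_{K+1})\le-1$ and $a_{K+1}=0$. This proves the first two claims.

We answer the $k$-th query, at the point $\zeta^k$ with stepsize $t$, as follows.

- Compute $p^0=\operatorname{prox}_{tg_{k-1}}(\zeta^k)$, and pass $u^k=(\zeta^k-p^0)'/t$ to Step 1.
- Choose $b_k$ orthogonal to the earlier $b_i$ and to $(\zeta^1)'',\dots,(\zeta^k)''$.
- Return $p=\operatorname{prox}_{tg_k}(\zeta^k)$.

At the end, choose $b_{K+1}$ orthogonal to all these vectors and to $\hat x''$. This is possible because $d-r\ge2K+2$.

*Step 3: stability.* Let $\lambda$ and $\lambda^0$ be optimal weights for $p$ and $p^0$. They minimize $t\sum_j\lambda_jc_j+\frac12\|\alpha(\lambda)-\zeta^k\|^2$ over their respective simplices. We claim that

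$$\|(p-p^0)'\|\le7\lambda_k.\tag{25}$$

If $\lambda_k=0$, then $p=p^0$. Otherwise, let $\nu$ be the signed vector that removes total mass $\lambda_k$ from $\lambda^0$, highest indices first, and places it on index $k$. Let $l$ be the lowest index that loses mass, and put $\mu=\lambda-\lambda^0-\nu$.

The vector $\lambda^0+\nu$ is feasible for $g_k$, and $\lambda-\nu$ is feasible for $g_{k-1}$. Adding the two optimality conditions gives
$$\|\alpha(\mu)\|^2\le-\langle\alpha(\nu),\alpha(\mu)\rangle .$$

Write $\mu_{\ge i}=\sum_{j\ge i}\mu_j$. The $b_i$-coordinate of $\alpha(\mu)$ is $4(\mu_{\ge i}+\mu_{\ge i+1})$, and likewise for $\nu$. For $i\le l$, we have $\nu_{\ge i}=0$. For $l<i\le k$, we have $0\le\nu_{\ge i}\le\lambda_k$ and $\mu_{\ge i}=\lambda_{\ge i}-\lambda_k\ge0$.

Thus only the first block and the $b_l$-coordinate (if $l\ge1$) can contribute negatively to $\langle\alpha(\nu),\alpha(\mu)\rangle$. These parts of $\alpha(\nu)$ have norms at most $2\lambda_k$ and $4\lambda_k$. Hence $\|\alpha(\mu)\|\le\sqrt{20}\,\lambda_k$. Since $p-p^0=\alpha(\mu)+\alpha(\nu)$ and $\sqrt{20}+2<7$, we obtain (25).

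*Step 4: consistency.* Let $q=(\zeta^k-p)/t$. A weight vector is optimal exactly when its support maximizes the score $\langle q,\alpha_j\rangle-c_j$. To prove $p=\operatorname{prox}_{tg}(\zeta^k)$, it therefore suffices to show that no $j>k$ scores above $k$.

By construction, $\langle q'',b_k\rangle=-4\lambda_k/t$, and $\langle q'',b_i\rangle=0$ for $i>k$. By (24) and (25), the score of $j$ minus the score of $k$ is
$$\varphi_j(q')-\varphi_k(q')-16\lambda_k/t\ \le\ 2\|q'-u^k\|-16\lambda_k/t\ \le\ 0 .$$
So all answers are correct for $g$.

*Step 5: the output.* Claim 3 is trivial if $\hat x\notin\operatorname{dom}g$. Otherwise, let $\lambda$ attain $g(\hat x)$. Since $\hat x''\perp b_{K+1}$, we have $\lambda_{K+1}=0$. Therefore
$$g(\hat x)+3\sum_i\kappa_i|\hat x_i'|\ \ge\ g(\hat x)-\langle u^*,\hat x'\rangle=-\sum_{j\le K}\lambda_j\varphi_j(u^*)\ \ge\ 0.\qquad∎$$

*Proof of Theorem 2.* Set $\rho=D_g/(10\sqrt K)$. Any nonincreasing sequence with $\sum_i\log_+\kappa_i\ge K\log9$ meets the hypothesis of Lemma S-2 once we keep its first $r=\min\{K,\#\{i:\kappa_i\ge1\}\}$ terms.

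*The bound in $H$.* Let $s=e_{5K}(H)$ and $\kappa_i=\sqrt{s_i(H)/s}$. Then $\sum_i\log_+\kappa_i=2.5K\ge K\log9$. In an eigenbasis of $H$, take $h=0$ and $f(x)=\frac s2\sum_{i\le r}\kappa_i^2(x_i')^2$. This $f$ satisfies (2), and
$$f(x)\ge3\tau\sum_i\kappa_i|x_i'|-\frac{9K\tau^2}{2s}.$$
With $\tau=\rho s/(9K)$, Lemma S-2 gives
$$P(\hat x)-\min P\ge\rho\tau-\frac{9K\tau^2}{2s}=\frac{sD_g^2}{1800K^2}.$$

*The bound in $A$.* Let $s=e_{3K}(A)$ and $\kappa_i=s_i(A)/s$. Work in the basis of right singular vectors and take $f=0$. Let $h^*$ be the indicator of the centered cube of half-width $D_{h^*}/(2\sqrt K)$ spanned by the first $r$ left singular vectors. Its diameter is at most $D_{h^*}$, and
$$h(Ax)=3\tau\sum_i\kappa_i|x_i'|\qquad\text{with}\qquad\tau=\frac{sD_{h^*}}{6\sqrt K}.$$
Lemma S-2 gives $P(\hat x)-\min P\ge\rho\tau=sD_gD_{h^*}/(60K)$. Choosing the instance with the larger bound completes the proof. ∎
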